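\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\vol}{vol}

\title{A short proof of consistency for semi-parametric estimators and prediction intervals in state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wang and Politis showed that a linear state space model can be consistently estimated and predicted when only its measurement equation is known. We give a short, self-contained proof of their two theorems and of their corollary on coverage. One inequality handles both density estimators and both ordinary smooth and super smooth noise. A second one handles both prediction problems. No mixing theory is used. The proof also needs less: second moments replace fourth moments, and the density of the state noise only has to be square integrable.
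\end{abstract}

\section{Introduction}
Since the work of Kalman \cite{Kalman}, state space models have been a standard description of a dynamic system observed with error. When the noise distributions belong to a parametric family, likelihood and filtering methods apply; see Brockwell and Davis \cite{BD} and Capp\'e et al.\ \cite{HMM}.

Much can be done without such a family. Anderson et al.\ \cite{AKKW} estimated the state transition matrix consistently. Chanda \cite{Chanda} studied modified Yule--Walker estimators for noisy autoregressions, and Dedecker et al.\ \cite{DST} allowed nonlinear dynamics. Recovering a density from noisy data is a deconvolution problem. It was studied by Fan \cite{Fan} and Comte and Lacour \cite{CL} for independent data, and by Masry \cite{Masry} and Comte et al.\ \cite{CDT} for dependent data.

Zhang, Wang and Politis \cite{ZWP} brought these two subjects together. They estimated the transition matrix and the densities of the state and of the state noise (their theorem 1). From this they derived consistent estimators of the distributions of the prediction errors (their theorem 2), and hence consistent prediction intervals (their corollary 1). Their proof is the only one we know. It relies on fourth moment expansions, on Mokkadem's theorem \cite{Mokkadem} that ARMA processes are mixing, and on separate calculations for two classes of measurement noise. Example \ref{ex} indicates why a shorter route exists.

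\begin{example}\label{ex}
Consider the scalar model $X_{j+1}=AX_j+\epsilon_{j+1}$, $Y_j=X_j+\eta_j$. For any number $M$,
\[
Y_j-MY_{j-1}=(X_j-MX_{j-1})+(\eta_j-M\eta_{j-1}).
\]
The first bracket is the state if $M=0$ and the state noise if $M=A$, so there is only one deconvolution problem to solve. Let $p$ and $q_M$ be the characteristic functions of the two brackets, and let $\psi_M$ be the empirical characteristic function of the left side. If $M$ is replaced by an estimate $L$, the error in estimating $p$ is
\[
\frac{\psi_L}{q_L}-p=\frac{\psi_L-p\,q_L}{q_L}.
\]
The numerator is a centered average at $L=M$, and it is Lipschitz in $L$. The denominator only has to be bounded from below. In particular, $1/q_L$ never has to be compared with $1/q_M$.
\end{example}

In this paper we follow this route and prove all three results of \cite{ZWP}, for the same estimators and under weaker assumptions. The estimators, the intervals and the consistency statements are due to \cite{ZWP}. Three other ideas are borrowed, although we prove what we need from them. Our treatment of the transition matrix is the usual instrumental variable argument (see Wong and Polak \cite{WP}). Bounding the covariances of an empirical characteristic function by coupling comes from Dedecker and Prieur \cite{DP} and from proposition 4.1 in the preprint of Comte et al.\ \cite{CDT}, which is the closest precedent for our lemma \ref{lemDec}. Expressing coverage through the probability integral transform is standard in prediction (see Beran \cite{Beran}). Our contribution is the reduction of the density and distribution estimates to two inequalities, \eqref{stable} and \eqref{dec}.

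Chapter \ref{prelim} fixes the model and the assumptions. Chapters \ref{est} and \ref{pred} state the results on estimation and on prediction. Chapter \ref{comp} compares the two proofs and chapter \ref{conc} concludes. The proofs are in the appendix.

\section{Preliminary}\label{prelim}
We observe $Y_1,\dots,Y_n$ from the model
\begin{equation}\label{model}
X_{j+1}=AX_j+\epsilon_{j+1},\qquad Y_j=BX_j+\eta_j,\qquad j\in\mathbf{Z},
\end{equation}
where all vectors lie in $\R^d$ and $A,B$ are $d\times d$ matrices. The matrix $B$ and the law of $\eta_0$ are known. We set
\[
\tau_j=B^{-1}\eta_j,\qquad Z_j=B^{-1}Y_j=X_j+\tau_j,\qquad \varphi(t)=\E e^{it^T\tau_0}.
\]
For a vector, $|x|$ is the Euclidean norm and $\|x\|_\infty$ is the maximum norm. For a matrix, $\|M\|_2$ is the operator norm and $\|M\|_F$ is the Frobenius norm. The Fourier transform is $\F f(t)=\int e^{it^Tx}f(x)dx$, extended to $L_2(\R^d)$ as usual. The letter $C$ denotes a finite constant which may change between occurrences. Unless we say otherwise, it depends only on the model and on the constant $a$ below.

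\medskip
\noindent\textbf{Assumptions}

1) The sequences $(\epsilon_j)$ and $(\eta_j)$ are i.i.d.\ and independent of each other. They have mean zero, finite second moments, and densities $f_\epsilon$ and $f_\eta$. The matrices $A$ and $B$ are invertible, $\|A\|_2<1$, and $(X_j)$ is strictly stationary.

2) $f_\epsilon\in L_2(\R^d)$.

3) For a constant $a>1$, the transform $k_h=\F K_h$ of the kernel with bandwidth $h$ takes values in $[0,1]$, equals $1$ on $[-1/h,1/h]^d$, and vanishes outside $[-a/h,a/h]^d$.

4) The function $\varphi$ has no zeros, $h=h(n)\to0$, and
\[
\delta_n=\frac{1}{nh^{d+2}m_n^4}\to0,\qquad\text{where }\ m_n=\min_{t\in\Lambda_n}|\varphi(t)|,\quad \Lambda_n=\{t:|t|\le a\sqrt d/h\}.
\]

\noindent All results are asymptotic, so we take $n\ge3$ and $h\le1$.

\begin{remark}[The assumptions of \cite{ZWP} imply ours]\label{remImply}
Assumption 1) is made there with fourth moments, and their product kernel satisfies 3). They assume that $\F f_\epsilon$ is integrable. Being bounded, it is then square integrable, which gives 2). For 4), note that $\varphi(t)=\F f_\eta((B^{-1})^Tt)$ and that $|(B^{-1})^Tt|\le C/h$ on $\Lambda_n$. Besides smoothness conditions on $f_\epsilon$, which we do not use, they assume one of the following, with constants $c,\beta,\gamma>0$.

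(Ordinary smooth) $|\F f_\eta(x)|\ge c\prod_j(1+x_j^2)^{-\beta/2}$, $h\to0$ and $nh^{4d\beta+d+2}\to\infty$. Then $1/m_n\le Ch^{-d\beta}$, so $\delta_n\le C/(nh^{4d\beta+d+2})\to0$.

(Super smooth) $|\F f_\eta(x)|\ge c\prod_j\exp(-\gamma|x_j|^\beta)$, $h\to0$ and $h^{-\beta}=o(\log n)$. Then $\log(1/m_n)\le Ch^{-\beta}$, so $\log\delta_n\le Ch^{-\beta}-\log n\to-\infty$.

The two classes play no further role.
\end{remark}

\begin{remark}\label{remBasic}
Iterating \eqref{model} gives $X_j=\sum_{l=0}^{k-1}A^l\epsilon_{j-l}+A^kX_{j-k}$. By stationarity the last term tends to $0$ in probability as $k\to\infty$. Hence $X_j=\sum_{l\ge0}A^l\epsilon_{j-l}$ and $\E|X_0|^2<\infty$.

For a fixed matrix $M$, the two summands in $X_1-MX_0=\epsilon_1+(A-M)X_0$ are therefore independent. So this vector has a density $g_M$, and $|\F g_M|\le|\F f_\epsilon|$. In particular $g_M\in L_2$. Here $g_A=f_\epsilon$, and $g_0=f_X$ is the density of the state. Since $X_0$ has a density, $\Sigma_X=\E X_0X_0^T$ is invertible.
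\end{remark}

Beyond elementary probability we use two textbook theorems. Plancherel's theorem (chapter 8 in \cite{Folland}) says that $(2\pi)^{-d/2}\F$ is unitary on $L_2(\R^d)$. The ergodic theorem (chapter 6 in \cite{Durrett}) implies that if $(\zeta_j)$ is i.i.d.\ and $W_j=w(\zeta_j,\zeta_{j-1},\dots)$ is integrable for a fixed measurable $w$, then $n^{-1}\sum_{j=1}^nW_j\to\E W_0$ almost surely.

\section{Semi-parametric estimation}\label{est}
With $^+$ denoting the pseudo-inverse, the transition matrix is estimated by
\[
\widehat A=\Big(\sum_{k=3}^nZ_kZ_{k-2}^T\Big)\Big(\sum_{k=3}^nZ_{k-1}Z_{k-2}^T\Big)^+ .
\]
We write the two density estimators as members of one family. For a matrix $L$ and for $J=\{1,\dots,n\}$ or $J=\{2,\dots,n\}$, let
\begin{equation}\label{family}
\psi_L(t)=\frac1{|J|}\sum_{j\in J}e^{it^T(Z_j-LZ_{j-1})},\qquad
q_L(t)=\varphi(t)\varphi(-L^Tt),\qquad
\widetilde g_L=\F^{-1}\Big(\frac{k_h\psi_L}{q_L}\Big).
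\end{equation}
The estimators of \cite{ZWP} are exactly
\[
\widehat f_X=\max(\Re\,\widetilde g_0,0)\ \text{ with }J=\{1,\dots,n\},\qquad
\widehat f_\epsilon=\max(\Re\,\widetilde g_{\widehat A},0)\ \text{ with }J=\{2,\dots,n\}.
\]
Their errors will be measured by
\[
\rho_n=\delta_n+\int_{\|t\|_\infty>1/h}|\F f_\epsilon(t)|^2dt,
\]
which tends to $0$ by assumptions 2) and 4).

\begin{theorem}\label{thmEst}
Under assumptions 1) to 4),

1. $\|\widehat A-A\|_2=O_p(n^{-1/2})$;

2. $\E\|\widehat f_X-f_X\|_{L_2}^2=O(\rho_n)=o(1)$;

3. $\|\widehat f_\epsilon-f_\epsilon\|_{L_2}^2=O_p(\rho_n)=o_p(1)$.
\end{theorem}

\begin{remark}
By remark \ref{remImply}, this contains theorem 1 of \cite{ZWP}, which asserts part 1 and the convergence to zero in parts 2 and 3. The rate $\rho_n$ is a by-product and we have not optimized it. For $\widehat f_X$, a smaller variance term than $\delta_n$ appears inside the proof in \cite{ZWP}.
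\end{remark}

\section{Prediction intervals}\label{pred}
We use the notion of consistency of Politis \cite{Politis} and \cite{ZWP}.

\begin{definition}
Let $0<\alpha<1$. Sets $\Gamma_n$ computed from $Y_1,\dots,Y_n$ are consistent $1-\alpha$ prediction intervals for random vectors $T_n$ if $\Prob(T_n\in\Gamma_n)\to1-\alpha$.
\end{definition}

The vectors $X_n$, $X_{n+1}$ and $Y_{n+1}$ are predicted by $Z_n$, $\widehat AZ_n$ and $B\widehat AZ_n$. The intervals of \cite{ZWP} are cubes centered at these predictors. Their radii are read from the following functions of $x\ge0$:
\begin{align*}
H(x)&=\Prob(\|\tau_0\|_\infty\le x),\\
N(x)&=\int_{\R^d}\int_{\|y\|_\infty\le x}\widehat f_\epsilon(y+\widehat AB^{-1}w)f_\eta(w)\,dy\,dw,\\
G(x)&=\frac1{|\det B|}\int_{\R^d}\int_{\R^d}\int_{\|y\|_\infty\le x}\widehat f_\epsilon(B^{-1}y+\widehat AB^{-1}w-B^{-1}z)f_\eta(w)f_\eta(z)\,dy\,dw\,dz.
\end{align*}
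Their algorithm evaluates these functions by Monte Carlo. Their theory, like ours, concerns the exact integrals.

To treat $N$ and $G$ together, put $(D,s)=(I_d,0)$ when predicting $X_{n+1}$ and $(D,s)=(B,1)$ when predicting $Y_{n+1}$. In either case the target is $T_n=D(X_{n+1}+s\tau_{n+1})$. If $A$ were known, the size of the prediction error would be
\begin{equation}\label{root}
R_n=\|T_n-DAZ_n\|_\infty=\|D(\epsilon_{n+1}+s\tau_{n+1}-A\tau_n)\|_\infty .
\end{equation}
Its distribution function $F$ does not depend on $n$. We write $\widehat F$ for $N$ in the first case and for $G$ in the second. For a non-random matrix $L$ and a non-random function $0\le f\in L_2$, define
\[
S(x,L)=\{u\in\R^d:\|D(u+s\tau_1-L\tau_0)\|_\infty\le x\},\qquad
\Phi(x;f,L)=\E\int_{S(x,L)}f(u)du .
\]
Random arguments are substituted into $\Phi$ after this expectation has been taken.

\begin{lemma}\label{lemPred}
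Under assumptions 1) to 4),

1. $F(x)=\Phi(x;f_\epsilon,A)$ and $\widehat F(x)=\Phi(x;\widehat f_\epsilon,\widehat A)$;

2. $\Phi(x;f,L)$ is continuous and non-decreasing in $x\ge0$, and it vanishes at $x=0$;

3. for each $x_0>0$ there is a constant $C$, depending on $x_0$ but not on $f$ or $L$, such that
\begin{equation}\label{stable}
\sup_{0\le x\le x_0}|\Phi(x;f,L)-\Phi(x;f_\epsilon,A)|\le C\big(\|f-f_\epsilon\|_{L_2}+\|L-A\|_2^{1/2}\big).
\end{equation}
\end{lemma}

Together with theorem \ref{thmEst}, this gives the next two statements. By remark \ref{remImply} they contain theorem 2 and corollary 1 of \cite{ZWP}.

\begin{theorem}\label{thmPred}
Under assumptions 1) to 4), for every $x_0>0$ the quantities
\begin{gather*}
\sup_{0<x\le x_0}\big|N(x)-\Prob(\|X_2-AB^{-1}Y_1\|_\infty\le x)\big|,\\
\sup_{0<x\le x_0}\big|G(x)-\Prob(\|Y_2-BAB^{-1}Y_1\|_\infty\le x)\big|
\end{gather*}
are $O_p(\rho_n^{1/2}+n^{-1/4})$, and in particular $o_p(1)$.
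\end{theorem}

Let $x_H^*$, $x_N^*$ and $x_G^*$ be any measurably chosen solutions of $H(x)=1-\alpha$, $N(x)=1-\alpha$ and $G(x)=1-\alpha$. If an equation has no solution, we use the value $0$.

\begin{corollary}\label{cor}
Let assumptions 1) to 4) hold and let $0<\alpha<1$. The three solutions exist with probability tending to one, and
\begin{align*}
\Prob(\|X_n-B^{-1}Y_n\|_\infty\le x_H^*)&=1-\alpha,\\
\Prob(\|X_{n+1}-\widehat AB^{-1}Y_n\|_\infty\le x_N^*)&\to1-\alpha,\\
\Prob(\|Y_{n+1}-B\widehat AB^{-1}Y_n\|_\infty\le x_G^*)&\to1-\alpha.
\end{align*}
\end{corollary}

\section{Comparison with the original proof}\label{comp}
Table \ref{tab} records what replaces each step of \cite{ZWP}. The procedures are unchanged, so we refer to that paper for simulations.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l p{0.42\textwidth} p{0.36\textwidth}}
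\hline\hline
Object & Proof in \cite{ZWP} & Proof given here\\
\hline
$\widehat A$ & A fourth moment expansion and six further moment calculations & One orthogonality relation and the ergodic theorem\\
Dependence & An ARMA representation, Mokkadem's theorem and a mixing inequality & Deleting the term that contains $X_0$\\
$\widehat f_X,\widehat f_\epsilon$ & Bounds for $\widehat f_X$, for an oracle version of $\widehat f_\epsilon$, and for the distance to that oracle, each for two noise classes & Inequality \eqref{dec}\\
$N,G$ & Two truncation arguments using uniform continuity of $f_\epsilon$ & Inequality \eqref{stable}, by Cauchy--Schwarz\\
Coverage & Bracketing by neighboring quantiles & Uniformity of $F(R_n)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{conc}
The consistency theory of \cite{ZWP} rests on two simple facts. The deconvolution error has a numerator that is Lipschitz in the transition matrix, and the distribution function of a prediction error is an average of integrals of $f_\epsilon$ over translates of one bounded set. Neither fact requires mixing, fourth moments or smoothness of $f_\epsilon$. After part 1 of theorem \ref{thmEst}, the proofs use nothing about $\widehat A$ except its rate, so they apply to any $\sqrt n$-consistent estimator of $A$.

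\begin{thebibliography}{99}
\bibitem{AKKW} W. N. Anderson, G. B. Kleindorfer, P. R. Kleindorfer and M. B. Woodroofe. Consistent estimates of the parameters of a linear system. \emph{Ann. Math. Statist.}, 40:2064--2075, 1969.
\bibitem{Beran} R. Beran. Calibrating prediction regions. \emph{J. Amer. Statist. Assoc.}, 85:715--723, 1990.
\bibitem{BD} P. J. Brockwell and R. A. Davis. \emph{Time Series: Theory and Methods}. Springer, 2nd edition, 1991.
\bibitem{HMM} O. Capp\'e, E. Moulines and T. Ryd\'en. \emph{Inference in Hidden Markov Models}. Springer, 2005.
\bibitem{Chanda} K. C. Chanda. Asymptotic properties of estimators for autoregressive models with errors in variables. \emph{Ann. Statist.}, 24:423--430, 1996.
\bibitem{CDT} F. Comte, J. Dedecker and M.-L. Taupin. Adaptive density deconvolution with dependent inputs. \emph{Math. Methods Statist.}, 17:87--112, 2008. Preprint arXiv:math/0606166.
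\bibitem{CL} F. Comte and C. Lacour. Anisotropic adaptive kernel deconvolution. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:569--609, 2013.
\bibitem{DP} J. Dedecker and C. Prieur. New dependence coefficients. Examples and applications to statistics. \emph{Probab. Theory Related Fields}, 132:203--236, 2005.
\bibitem{DST} J. Dedecker, A. Samson and M.-L. Taupin. Estimation in autoregressive model with measurement error. \emph{ESAIM Probab. Stat.}, 18:277--307, 2014.
\bibitem{Durrett} R. Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, 5th edition, 2019.
\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272, 1991.
\bibitem{Folland} G. B. Folland. \emph{Real Analysis}. Wiley, 2nd edition, 1999.
\bibitem{Kalman} R. E. Kalman. A new approach to linear filtering and prediction problems. \emph{J. Basic Eng.}, 82:35--45, 1960.
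\bibitem{Masry} E. Masry. Strong consistency and rates for deconvolution of multivariate densities of stationary processes. \emph{Stochastic Process. Appl.}, 47:53--74, 1993.
\bibitem{Mokkadem} A. Mokkadem. Mixing properties of ARMA processes. \emph{Stochastic Process. Appl.}, 29:309--315, 1988.
\bibitem{Politis} D. N. Politis. \emph{Model-Free Prediction and Regression}. Springer, 2015.
\bibitem{WP} K. Y. Wong and E. Polak. Identification of linear discrete time systems using the instrumental variable method. Memorandum ERL-M187, University of California, Berkeley, 1966.
\bibitem{ZWP} Y. Zhang, T. Wang and D. N. Politis. Semi-parametric estimation and prediction intervals in state space models. arXiv:1907.07915.
\end{thebibliography}

\appendix
\section{Proof of theorem \ref{thmEst}}
Parts 2 and 3 are both instances of the following lemma.

\begin{lemma}\label{lemDec}
Let assumptions 1) to 4) hold, let $M\in\{0,A\}$ and let $r\ge0$. Let $L$ be a random matrix, which may depend on the data in any way, such that $\|L\|_2\le1$ and $\|L-M\|_2\le r/\sqrt n$. Then, for either choice of $J$ in \eqref{family},
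\begin{equation}\label{dec}
\E\|\widetilde g_L-g_M\|_{L_2}^2\le C(1+r^2)\rho_n .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta_L=\psi_L-q_L\F g_M$. By \eqref{family},
\begin{equation}\label{identity}
\F\widetilde g_L-\F g_M=(k_h-1)\F g_M+\frac{k_h\Delta_L}{q_L}.
\end{equation}
We bound $\Delta_L$ by two uses of the inequality $|e^{iu}-e^{iv}|\le|u-v|$.

\emph{The numerator at $M$.} Let
\[
V_j=Z_j-MZ_{j-1}=\epsilon_j+(A-M)X_{j-1}+\tau_j-M\tau_{j-1}.
\]
This sequence is stationary, and $V_j$ has characteristic function $q_M\F g_M$. So $\Delta_M(t)$ is the average over $J$ of the centered variables $w_j=e^{it^TV_j}-\E e^{it^TV_j}$, and $|w_j|\le2$. For $j\ge2$, the vector $V_j'=V_j-(A-M)A^{j-1}X_0$ involves only noises with indices in $\{1,\dots,j\}$. It is therefore independent of $w_0$, and
\[
|\E w_j\overline{w_0}|=\big|\E\big[(e^{it^TV_j}-e^{it^TV_j'})\overline{w_0}\big]\big|\le2|t|\,\|A\|_2^{j}\,\E|X_0| .
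\]
The covariances at lags $0$ and $1$ have modulus at most $1$. Summing over the lags gives
\begin{equation}\label{var}
\E|\Delta_M(t)|^2\le\frac2{|J|}\sum_{j\ge0}|\E w_j\overline{w_0}|\le\frac{C(1+|t|)}n .
\end{equation}

\emph{The numerator at $L$.} Since $|\F g_M|\le1$ and $|\varphi|\le1$, every realization satisfies
\begin{align*}
|\Delta_L(t)-\Delta_M(t)|&\le|\psi_L(t)-\psi_M(t)|+|\varphi(-L^Tt)-\varphi(-M^Tt)|\\
&\le\frac{r|t|}{\sqrt n}\Big(\frac1{|J|}\sum_{j\in J}|Z_{j-1}|+\E|\tau_0|\Big).
\end{align*}
By Minkowski's inequality, the bracket has second moment at most $C$. With \eqref{var}, this gives
\begin{equation}\label{num}
\E|\Delta_L(t)|^2\le\frac{C(1+|t|+r^2|t|^2)}{n}\le\frac{C(1+r^2)}{nh^2}\qquad\text{for }t\in\Lambda_n .
\end{equation}

\emph{The denominator.} The function $k_h$ vanishes outside the ball $\Lambda_n$, whose volume is $Ch^{-d}$. Since $\|L\|_2\le1$, the map $-L^T$ sends $\Lambda_n$ into itself, so $|q_L|\ge m_n^2$ on $\Lambda_n$. Now Plancherel's theorem, \eqref{identity}, \eqref{num} and $|\F g_M|\le|\F f_\epsilon|$ yield
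\begin{align*}
\E\|\widetilde g_L-g_M\|_{L_2}^2&\le2\int_{\|t\|_\infty>1/h}|\F f_\epsilon(t)|^2dt+\frac2{m_n^4}\int_{\Lambda_n}\E|\Delta_L(t)|^2dt\\
&\le C(1+r^2)\rho_n .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of theorem \ref{thmEst}]
1. By the ergodic theorem, $P_n=n^{-1}\sum_{k=3}^nZ_{k-1}Z_{k-2}^T$ converges almost surely to $\E Z_1Z_0^T=A\Sigma_X$, which is invertible. Hence, with probability tending to one, $P_n$ is invertible, $\|P_n^{-1}\|_2\le C$, and
\[
\widehat A-A=\Big(\frac1n\sum_{k=3}^n\xi_k\Big)P_n^{-1},\qquad \xi_k=U_kZ_{k-2}^T,\qquad U_k=Z_k-AZ_{k-1}=\epsilon_k+\tau_k-A\tau_{k-1}.
\]
The vector $U_k$ has mean zero and is independent of the noises with indices at most $k-2$. Those noises determine $Z_{k-2}$ and every $\xi_j$ with $j\le k-2$. Thus $\E\|\xi_k\|_F^2=\E|U_0|^2\,\E|Z_0|^2$, and $\E\operatorname{tr}(\xi_k\xi_j^T)=0$ whenever $|k-j|\ge2$. By Cauchy--Schwarz for the remaining terms,
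\[
\E\Big\|\sum_{k=3}^n\xi_k\Big\|_F^2\le3n\,\E|U_0|^2\,\E|Z_0|^2 .
\]
Markov's inequality gives part 1.

2. We have $|\max(\Re z,0)-y|\le|z-y|$ for complex $z$ and real $y\ge0$. So passing from $\widetilde g_0$ and $\widetilde g_{\widehat A}$ to $\widehat f_X$ and $\widehat f_\epsilon$ does not increase the errors. Part 2 is then lemma \ref{lemDec} with $L=M=0$ and $r=0$.

3. Fix $r>0$ and take $M=A$. Let $L=\widehat A$ if $\|\widehat A-A\|_2\le r/\sqrt n$, and $L=A$ otherwise. For large $n$ we have $\|L\|_2\le\|A\|_2+r/\sqrt n\le1$. Lemma \ref{lemDec} and Markov's inequality then give, for every $\lambda>0$,
\[
\Prob\big(\|\widehat f_\epsilon-f_\epsilon\|_{L_2}^2>\lambda\rho_n\big)\le\Prob\big(\|\widehat A-A\|_2>r/\sqrt n\big)+C(1+r^2)/\lambda .
\]
By part 1, the upper limit of the right side is as small as we wish if we choose first $r$ and then $\lambda$ large enough.
\end{proof}

\section{Proofs of the results in chapter \ref{pred}}
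\begin{proof}[Proof of lemma \ref{lemPred}]
1. For $F$, take $n=0$ in \eqref{root} and condition on $(\tau_0,\tau_1)$. For $\widehat F$, take the argument of $\widehat f_\epsilon$ as the new variable $u$ in the innermost integral defining $N$ or $G$. The vectors $B^{-1}w$ and $B^{-1}z$ play the roles of $\tau_0$ and $\tau_1$, and in $G$ the Jacobian cancels the factor $1/|\det B|$.

2. The sets $S(x,L)$ increase with $x$ and have volume $v(x)=(2x)^d/|\det D|$. So $\Phi(0;f,L)=0$, and for $x\le x'$ Cauchy--Schwarz gives
\[
0\le\Phi(x';f,L)-\Phi(x;f,L)\le\|f\|_{L_2}\big(v(x')-v(x)\big)^{1/2}.
\]

3. The set $DS(x,A)$ is a cube of side $2x$, and $DS(x,L)$ is its translate by $b=D(L-A)\tau_0$. Shifting one coordinate at a time shows that their symmetric difference has volume at most $2(2x)^{d-1}\sum_i|b_i|$. For $x\le x_0$, Cauchy--Schwarz therefore gives
\begin{align*}
\Big|\int_{S(x,L)}f-\int_{S(x,A)}f_\epsilon\Big|
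&\le v(x)^{1/2}\|f-f_\epsilon\|_{L_2}+\vol\big(S(x,L)\,\triangle\,S(x,A)\big)^{1/2}\|f_\epsilon\|_{L_2}\\
&\le C\big(\|f-f_\epsilon\|_{L_2}+\|L-A\|_2^{1/2}|\tau_0|^{1/2}\big).
\end{align*}
Taking expectations proves \eqref{stable}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thmPred}]
The two quantities are $\sup_{0<x\le x_0}|\widehat F(x)-F(x)|$ for the two choices of $(D,s)$. Apply \eqref{stable} to each realization of $(f,L)=(\widehat f_\epsilon,\widehat A)$, and use parts 1 and 3 of theorem \ref{thmEst}.
\end{proof}

\begin{proof}[Proof of corollary \ref{cor}]
We have $X_n-B^{-1}Y_n=-\tau_n$, and $H$ is continuous because $\tau_0$ has a density. So $x_H^*$ exists and the first identity holds.

For the other two statements, write $x^*$ for $x_N^*$ or $x_G^*$, and let $\widehat R_n=\|T_n-D\widehat AZ_n\|_\infty$. Choose $x_0$ with $F(x_0)>1-\alpha$. By theorem \ref{thmPred}, $\widehat F(x_0)>1-\alpha$ with probability tending to one. On this event, part 2 of lemma \ref{lemPred} shows that $\widehat F(x)=1-\alpha$ has a solution and that all solutions lie in $(0,x_0)$. Theorem \ref{thmPred} then gives $F(x^*)=1-\alpha+o_p(1)$.

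Next, $|\widehat R_n-R_n|\le\|D\|_2\|\widehat A-A\|_2|Z_n|=o_p(1)$. Since $F$ is a continuous distribution function, it is uniformly continuous, and $F(R_n)$ is uniform on $[0,1]$. By Slutsky's lemma,
\[
W_n=F(\widehat R_n)-F(x^*)=F(R_n)-(1-\alpha)+o_p(1)
\]
converges in distribution to the uniform law on $[\alpha-1,\alpha]$. As $F$ is non-decreasing,
\[
\Prob(W_n<0)\le\Prob(\widehat R_n\le x^*)\le\Prob(W_n\le0),
\]
and both bounds tend to $1-\alpha$.
\end{proof}

\end{document}
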